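\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, tikz, titlesec}
\titleformat{\subsubsection}[runin]{\normalfont\normalsize\bfseries}{}{0pt}{}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Ld}[1]{\mathrm{L}(#1)}
\newcommand{\VC}[1]{\mathrm{VC}(#1)}
\newcommand{\Fiso}[2]{\mathbf{Iso}_{#1}(#2)}
\newcommand{\Age}[2]{\mathbf{Age}_{#1}(#2)}

\title{On the price of online learning of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the costs of \emph{PAC} and \emph{online learning} of the copies of a countably infinite graph obtained by permuting at most $k$ vertices. Let $v(k)$ and $\ell(k)$ be the VC and Littlestone dimensions of this class. We prove that, when both are finite, $\ell(k)=O\big((\log k)^2\,v(\lceil k/\log k\rceil)\big)$. Our main result determines all pairs of regular growth rates of $v$ and $\ell$, and shows that this inequality and $v\le\ell$ are the only relations between them. In particular, some graph that is not automorphically trivial has $v(k)=\Theta(k^\alpha)$ and $\ell(k)=\Theta(k^\alpha\log^\beta k)$ if and only if $1\le\alpha<2$ and $0\le\beta\le2-\alpha$.
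\end{abstract}

\tableofcontents

\section{Introduction}
One may know the structure of a graph perfectly and still be unsure which vertex carries which name. Cipriani, Delle Rose, San Mauro and Sold\`a \cite{CDSS} turned this situation into a learning problem. Given a graph $G$ on $\N$, a learner has to predict the edges of an unknown member of $\Fiso{k}{G}$, the class of copies of $G$ in which at most $k$ vertices have been renamed. They call $G$ \emph{weakly PAC learnable} or \emph{weakly online learnable} when, respectively,
\[
v_G(k):=\VC{\Fiso{k}{G}}\qquad\text{or}\qquad \ell_G(k):=\Ld{\Fiso{k}{G}}
\]
is finite for every $k$, where $\mathrm L$ is the Littlestone dimension. After characterizing both properties, they propose to grade graphs of the first kind by the growth of $v_G$, and graphs of the second kind by the growth of $\ell_G$. We call these functions the \emph{PAC rate} and the \emph{online rate} of $G$.

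A weakly online learnable graph thus receives two grades. This leads to a question that does not seem to have been raised: \emph{how much does the PAC rate of a graph say about its online rate?} We answer it up to constant factors, for all regular rates.

\subsubsection*{Related work and motivations}
Every class $\Hyp$ on $N\ge2$ points satisfies $\VC{\Hyp}\le\Ld{\Hyp}\le\log|\Hyp|=O(\VC{\Hyp}\log N)$, by the halving algorithm \cite{Lit} and the Sauer--Shelah lemma. Products of thresholds show that the logarithm is needed whenever $\VC{\Hyp}\le N^{1-\varepsilon}$. Hanneke and Shaeiri \cite{HS} recently replaced $N$ by the sum of the star number and the threshold dimension. Both parameters are at least $\VC{\Hyp}$, so a full factor $\log k$ is still lost on the finite classes to which we reduce our problem. For the infinite class $\Fiso{k}{G}$ itself, \cite[Lemmas 5.2 and 5.4]{CDSS} give a quadratic bound on the VC dimension and an exponential bound on the number of thresholds.

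Online prediction of a finite binary relation goes back to Goldman, Rivest and Schapire \cite{GRS}. Later work gives bounds in terms of matrix norms and margins \cite{HKS,LMHT}. Coregliano and Malliaris \cite{CM} study a statistical form of matrix completion through packing properties. In graph theory, the usual measure of a hereditary class is its number of $n$-vertex members (see, e.g.,~\cite{ABBM}). That number cannot yield our upper bound (Remark~\ref{rem:counting}). Our constructions borrow the use of locally sparse random graphs from work on adjacency labels \cite{HH,BDSZZ}. Other borrowed ideas are credited where they appear.

\subsubsection*{Our results}
The rates are bounded exactly for automorphically trivial graphs \cite{CDSS}, and we call all other graphs \emph{nontrivial}. The symbols $\lesssim$ and $\asymp$ compare functions up to constant factors. We prove the following:
\begin{itemize}
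\item Theorem~\ref{thm:age} shows that the finite rates of a nontrivial graph have the same order as the corresponding dimensions of its class of labeled $k$-vertex induced subgraphs.
\item Theorem~\ref{thm:upper} shows that every nontrivial weakly online learnable graph satisfies
\[
\ell_G(k)\lesssim(\log k)^2\,v_G(\lceil k/\log k\rceil).
\]
\item Theorem~\ref{thm:main}, our main result, classifies the possible pairs of rates. If $f$ and $g$ are \emph{regular} (Definition~\ref{def:regular}), then some graph has $v_G\asymp f$ and $\ell_G\asymp g$ if and only if, for some $\varepsilon>0$,
\begin{equation}\tag{$\dagger$}\label{eq:main}
f(k)\ \lesssim\ g(k)\ \lesssim\ \min\big\{(\log k)^2f(k/\log k),\ k^{2-\varepsilon}\big\}.
\end{equation}
\item Corollary~\ref{cor:triangle} is the case of powers, shown in Figure~\ref{fig:landscape}. For a PAC rate $k^\alpha$, the largest possible price of learning online is a factor $(\log k)^{2-\alpha}$.
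\end{itemize}

\begin{figure}[h]
\centering
\begin{tikzpicture}[xscale=7,yscale=3]
\fill[green!25] (0,0)--(1,0)--(0,1)--cycle;
\fill[red!20] (1,0)--(1,1)--(0,1)--cycle;
\draw[thick] (0,1)--(1,0);
\draw[->] (0,0)--(1.08,0) node[right] {$\alpha$};
\draw[->] (0,0)--(0,1.12) node[above] {$\beta$};
\node[below] at (0,0) {$1$}; \node[below] at (1,0) {$2$};
\node[left] at (0,0) {$0$}; \node[left] at (0,1) {$1$};
\node at (0.28,0.28) {realized};
\node at (0.68,0.76) {ruled out by Theorem~\ref{thm:upper}};
\end{tikzpicture}
\caption{The pairs $v_G\asymp k^\alpha$ and $\ell_G\asymp k^\alpha\log^\beta k$, for $1\le\alpha<2$.}
\label{fig:landscape}
\end{figure}

For example, a PAC rate $k^{3/2}$ allows an online rate $k^{3/2}\sqrt{\log k}$, and no larger finite rate. Dividing by $k^2$ suggests a way to read the inequality: per pair of vertices, online learning on $k$ vertices costs no more than PAC learning on $k/\log k$ vertices.

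\subsubsection*{Structure of the paper}
Section~\ref{sec:pre} fixes notation and collects known facts. Section~\ref{sec:age} reduces both rates to finite graphs. We prove the upper bounds in Section~\ref{sec:upper}. In Section~\ref{sec:realize} we construct graphs with prescribed rates and obtain the classification.

\section{Preliminaries}\label{sec:pre}
\subsection{Graph theoretical notation}
Graphs are simple and undirected, and $G$ always has vertex set $\N$. We write $N(u)$ for the neighborhood of $u$ in $G$, and $\Nb(G)=\{N(u):u\in\N\}$. For a permutation $\gamma$ of $\N$, the copy $\gamma(G)$ has the edges $\{\gamma(u),\gamma(z)\}$ with $\{u,z\}\in E(G)$. The graph $G$ is \emph{automorphically trivial} if $\gamma(G)=G$ for all $\gamma$ fixing a suitable finite set pointwise.

We put $[n]=\{1,\dots,n\}$ and take $\log$ to base $2$. The notation $a(k)\lesssim b(k)$ means that $a(k)\le Cb(k)$ for some $C$ and all large integers $k$, and $\asymp$ means that this holds in both directions. Implied constants may depend on the graph or on the rates under discussion.

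\begin{dfn}
The class $\Fiso{k}{G}$ consists of the copies $\gamma(G)$ such that $\gamma$ moves at most $k$ vertices. The class $\Age{n}{G}$ consists of the graphs on $[n]$ that are isomorphic to induced subgraphs of $G$.
\end{dfn}

\subsection{Statistical learning of graphs}
We view a graph as a $\{0,1\}$-labeling of the unordered pairs of its vertices. The \emph{traces} of a class $\Hyp$ on a set $S$ are the restrictions of its members to $S$. The set $S$ is \emph{shattered} if all $2^{|S|}$ traces occur, and $\VC{\Hyp}$ is the supremum of the sizes of finite shattered sets.

In the online game, an Opponent $\mathbf O$ presents points one at a time. A deterministic Learner $\mathbf L$ predicts each label and is then told the label given by a hidden member of $\Hyp$. The best mistake bound that $\mathbf L$ can guarantee is $\Ld{\Hyp}$, and $\VC{\Hyp}\le\Ld{\Hyp}$ \cite{Lit}. Besides $v_G$ and $\ell_G$, we use their finite counterparts
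\[
v_G^*(n):=\VC{\Age{n}{G}},\qquad \ell_G^*(n):=\Ld{\Age{n}{G}}.
\]

\begin{fct}[{\cite[Sections 3--5]{CDSS}}]\label{fct:source}
Each of $v_G$ and $\ell_G$ is bounded if and only if $G$ is automorphically trivial. The graph $G$ is weakly PAC learnable if and only if $\VC{\Nb(G)}<\infty$, and weakly online learnable if and only if $\Ld{\Nb(G)}<\infty$.
\end{fct}

The last condition is phrased in terms of thresholds in \cite[Lemma 5.7]{CDSS}; see \cite[Fact 2.4]{CDSS} for the equivalence.

By the Sauer--Shelah lemma (see \cite{SSBD}), a class of VC dimension $d$ has at most $\binom m{\le d}:=\sum_{i\le d}\binom mi\le(m+1)^d$ traces on $m$ points. We will often use the estimate
\begin{equation}\label{eq:binom}
\binom m{\le b}\le16^b\Big(1+\frac1{16}\Big)^m\le2^{4b+m/8}.
\end{equation}

\begin{fct}[Weighted majority \cite{LW}]\label{fct:wm}
Any $K$ online strategies can be combined into one that makes at most $3(r+\log K)$ mistakes on every sequence on which one of them makes at most $r$ mistakes.
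\end{fct}

\begin{fct}[One-inclusion rule \cite{HLW,Hau}]\label{fct:oig}
Let $\Hyp$ be a class on a finite set $S$. There is a rule that guesses $H(e)$ from $e$ and the restriction of $H$ to $S\smallsetminus\{e\}$, and that for each $H\in\Hyp$ is wrong on at most $\VC{\Hyp}$ points $e\in S$.
\end{fct}

\section{From bounded support to finite subgraphs}\label{sec:age}
In this section we replace $\Fiso{k}{G}$ by the finite class $\Age{k}{G}$. The difficulty is that the learner is not told which vertices were moved. We start with three elementary observations, the last of which is implicit in \cite[Section 3]{CDSS}.

\begin{lem}\label{lem:basic}
For every graph $G$, the following hold.
\begin{enumerate}
\item The functions $v_G^*$ and $\ell_G^*$ are nondecreasing, $v_G^*(n)\le v_G(2n)$, and $\ell_G^*(n)\le\ell_G(2n)$.
\item For integers $c\ge1$ and $n\ge2$, $v_G^*(cn)\le9c^2v_G^*(n)$ and $\ell_G^*(cn)\le9c^2\ell_G^*(n)$.
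\item If $G$ is nontrivial, then $v_G^*(n)\ge\lfloor n/2\rfloor$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Each member of $\Age{n}{G}$ extends to a member of $\Age{n+1}{G}$. It also extends to a member of $\Fiso{2n}{G}$, because an injection $[n]\to\N$ extends to a permutation moving at most $2n$ points.

(2) Split $[cn]$ into at most $3c$ blocks of size at most $\lfloor n/2\rfloor$. This divides the pairs into at most $9c^2$ groups, each involving at most $n$ vertices. Both dimensions are subadditive under partitions of the domain.

(3) If $G$ has infinitely many disjoint edges and infinitely many disjoint non-edges, then any family of disjoint pairs in $[n]$ is shattered. Otherwise, up to complementation, a finite set meets all edges. As $G$ is nontrivial, some vertex of that set has infinitely many neighbors and infinitely many non-neighbors. Then $\{1,2\},\dots,\{1,n\}$ are shattered.
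\end{proof}

The next proof starts, like that of \cite[Lemma 5.2]{CDSS}, by finding a few vertices that meet all pairs of a shattered set.

\begin{lem}\label{lem:vc-age}
If $\VC{\Nb(G)}=d<\infty$, then $v_G(k)\le2v_G^*(9k)+8(d+1)k$ for all $k\ge1$.
\end{lem}
\begin{proof}
Let $\Fiso{k}{G}$ shatter a set $S$ of $m$ pairs. Some copy disagrees with $G$ on all of $S$, so a set $W$ of at most $k$ vertices meets every pair in $S$. Let $U$ consist of $W$ and the vertices lying in more than $m/(4k)$ pairs of $S$. Then $|U|\le9k$, so at most $v_G^*(9k)$ pairs of $S$ lie inside $U$. The remaining pairs have the form $\{u,z\}$ with $u\in W$ and $z\notin U$. Let $m_u$ be the number of them containing $u\in W$.

If $\gamma(z)=z$, then $\{u,z\}$ is an edge of $\gamma(G)$ exactly when $z\in N(\gamma^{-1}(u))$. Hence the trace of $\gamma(G)\in\Fiso{k}{G}$ on the remaining pairs is determined by:
\begin{itemize}
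\item the set of their endpoints $z\notin U$ that $\gamma$ moves, with at most $\binom m{\le k}$ choices;
\item the labels of the at most $m/4$ pairs containing such an endpoint;
\item for each $u\in W$, the trace of a neighborhood on $m_u$ given points, with at most $\binom{m_u}{\le d}$ choices.
\end{itemize}
Since $\sum_um_u\le m$, estimate \eqref{eq:binom} gives
\[
m-v_G^*(9k)\le(4k+m/8)+m/4+(4dk+m/8).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:ld-age}
If $D:=\Ld{\Nb(G)}+1<\infty$, then $\ell_G(k)\le\ell_G^*(6Dk)+9D^2k$ for all $k\ge1$.
\end{lem}
\begin{proof}
Let $\gamma(G)\in\Fiso{k}{G}$ be the target. The Learner keeps a list of \emph{marked} vertices, initially empty. Each marked vertex has its own copy of an optimal strategy for $\Nb(G)$. That copy remembers only the examples on which it errs, predicts arbitrarily if these fit no neighborhood, and is restarted after every $D$ mistakes. On a new round, $\mathbf L$ acts as follows.
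\begin{itemize}
\item[(i)] If both vertices are unmarked, it predicts according to $G$. After a mistake it marks both.
\item[(ii)] If $u$ is marked and $z$ is not, it uses the prediction of the strategy of $u$ at $z$. It marks $z$ once $z$ has been the unmarked vertex in $2D$ mistakes of this type.
\item[(iii)] If both are marked, it names them by their positions in the list and uses an optimal strategy for $\Age{6Dk}{G}$.
\end{itemize}
Each mistake of type (i) marks a new vertex moved by $\gamma$, so there are at most $k$ of them. At any time, let $M$ be the number of mistakes of type (ii) and $\mu$ the length of the list. Then $\mu\le2k+M/(2D)$.

At vertices fixed by $\gamma$, the labels seen by the strategy of $u$ agree with $N(\gamma^{-1}(u))$. So each completed run of $D$ mistakes includes one whose unmarked vertex is moved by $\gamma$. There are at most $2Dk$ such mistakes in total. Counting also the unfinished runs, we get
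\[
M\le D\cdot2Dk+D\mu\le4D^2k+M/2.
\]
Thus $M\le8D^2k$ and $\mu\le6Dk$ throughout the game. In particular, rule (iii) is well defined. The labels it sees agree with a member of $\Age{6Dk}{G}$, so it errs at most $\ell_G^*(6Dk)$ times.
\end{proof}

\begin{thm}\label{thm:age}
Let $G$ be nontrivial. If $G$ is weakly PAC learnable, then $v_G\asymp v_G^*$. If $G$ is weakly online learnable, then also $\ell_G\asymp\ell_G^*$.
\end{thm}
\begin{proof}
The lower bounds follow from Lemma~\ref{lem:basic}(1) and (2). The upper bounds follow from Fact~\ref{fct:source} and Lemmas~\ref{lem:vc-age} and~\ref{lem:ld-age}, using Lemma~\ref{lem:basic}(2) and (3).
\end{proof}

\section{Bounding the online rate}\label{sec:upper}
\subsection{A bound in terms of the PAC rate}
We show that a graph can be approximately rebuilt from the neighborhoods of a few of its vertices. The argument is the leave-one-out averaging of \cite{HLW}, carried out on vertices. Its point is that, for a set $A$ and a pair $e$ disjoint from it, $e$ is the only pair inside $A\cup e$ that misses $A$.

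\begin{lem}\label{lem:cover}
Let $2\le s\le n$. There is a family of at most $n^s\,|\Age{2s}{G}|^{\lceil n/s\rceil}$ graphs on $[n]$ such that every $H\in\Age{n}{G}$ differs from one of them on at most $2(n/s)^2\,v_G^*(s)$ pairs.
\end{lem}
\begin{proof}
For each $s$-element set $B\subseteq[n]$, fix the rule of Fact~\ref{fct:oig} for the restriction of $\Age{n}{G}$ to the pairs inside $B$. This restriction has VC dimension $v_G^*(s)$.

Given $H\in\Age{n}{G}$ and $A\subseteq[n]$ with $|A|=s-2$, define a graph $H^A$ as follows. On pairs meeting $A$, it agrees with $H$. On a pair $e$ disjoint from $A$, it takes the value that the rule for $A\cup e$ guesses from the labels, in $H$, of the other pairs inside $A\cup e$.

All these other pairs meet $A$. Hence $H^A$ depends only on $A$ and on the labels of the pairs meeting $A$. Split $[n]$ into $\lceil n/s\rceil$ sets $C_i$ of size at most $s$. Those labels are determined by the graphs $H[A\cup C_i]$, which gives the stated bound on the number of graphs $H^A$.

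Now fix $H$. For each $B$, the rule errs on at most $v_G^*(s)$ pairs. So the distances between $H$ and the graphs $H^A$, summed over $A$, total at most $\binom ns v_G^*(s)$. For some $A$, the distance is therefore at most
\[
\frac{\binom ns}{\binom n{s-2}}\,v_G^*(s)=\frac{(n-s+2)(n-s+1)}{s(s-1)}\,v_G^*(s)\le2(n/s)^2\,v_G^*(s).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:upper}
If $G$ is nontrivial, then $\ell_G^*(n)\lesssim(\log n)^2\,v_G^*(\lceil n/\log n\rceil)$. If $G$ is also weakly online learnable, then
\[
\ell_G(k)\lesssim(\log k)^2\,v_G(\lceil k/\log k\rceil).
\]
\end{thm}
\begin{proof}
By the Sauer--Shelah lemma and Lemma~\ref{lem:basic}(2), $\log|\Age{2s}{G}|=O(v_G^*(s)\log s)$. Regard each graph from Lemma~\ref{lem:cover} as a strategy and apply Fact~\ref{fct:wm}. We obtain
\[
\ell_G^*(n)=O\Big(\frac{n^2}{s^2}\,v_G^*(s)+\frac ns\,v_G^*(s)\log s+s\log n\Big).
\]
Take $s=\lceil n/\log n\rceil$. The first two terms are then $O((\log n)^2v_G^*(s))$, and so is the third by Lemma~\ref{lem:basic}(3). The second statement follows from Theorem~\ref{thm:age}.
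\end{proof}

\subsection{A bound in terms of the neighborhoods}
We also need to know that finite rates are polynomially smaller than $k^2$. We give the optimal exponent. The bound on $\ell_G^*$ below is essentially known: it can be obtained by combining the matrix factorization of Muthukrishnan and Nikolov \cite{MN} with the mistake bound of \cite{LMHT}. We include a direct proof, using the same kind of chaining as \cite{MN} and two classical results.

\begin{fct}[{\cite{Hau}, \cite[Lemma 5.14]{Mat}}]\label{fct:packing}
Fix $c,d>1$. Suppose that a family of subsets of $[n]$ has at most $cm^d$ traces on any $m\ge1$ points, and let $1\le\delta\le n$. Then every subfamily with pairwise Hamming distances greater than $\delta$ has $O((n/\delta)^d)$ members.
\end{fct}

\begin{fct}[see \cite{SSBD}]\label{fct:perceptron}
On a sequence of vectors $x$ with $\|x\|^2\le\rho$ and labels $y\in\{\pm1\}$ such that $y\langle\theta,x\rangle\ge1$ for a fixed $\theta$, the Perceptron makes at most $\rho\|\theta\|^2$ mistakes.
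\end{fct}

\begin{prop}\label{prop:kst}
Suppose that $\Nb(G)$ has $O(m^d)$ traces on any $m$ points, where $d>1$. Then $\ell_G^*(n)\lesssim n^{2-1/d}$. Hence $v_G(k)\lesssim k^{2-1/d}$, and the same holds for $\ell_G$ if $G$ is weakly online learnable.
\end{prop}
\begin{proof}
Let $M$ be the $\pm1$ adjacency matrix of a graph in $\Age{n}{G}$. Put $\delta_j=2^jn^{1-1/d}$, and let $J$ be least with $\delta_J\ge n$. Let $P_0=[n]$. For $1\le j\le J$, let $P_j$ be a maximal subset of $P_{j-1}$ whose rows have pairwise Hamming distances greater than $\delta_j$. Then $P_J$ is a single vertex $r$, and $|P_j|=O(n2^{-jd})$ for $j<J$ by Fact~\ref{fct:packing}. Give each $a\in P_{j-1}$ a parent $a'\in P_j$ at distance at most $\delta_j$. Every $u$ then has a chain of ancestors $u=u_0,\dots,u_J=r$.

Let $x_{u,z}$ have entry $1$ at a coordinate named $z$, entry $1/j$ at the coordinate $(j,u_{j-1},z)$ for each $j\in[J]$, and zeros elsewhere. Let $\theta$ have entry $M(r,z)$ at $z$, and entry $j(M(a,z)-M(a',z))$ at $(j,a,z)$ for $a\in P_{j-1}$. By telescoping, $\langle\theta,x_{u,z}\rangle=M(u,z)$. Moreover, $\|x_{u,z}\|^2\le3$ and
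\[
\|\theta\|^2\le n+\sum_j4j^2|P_{j-1}|\delta_j=O\Big(n^{2-1/d}\sum_jj^22^{-j(d-1)}\Big)=O(n^{2-1/d}).
\]
The vectors $x_{u,z}$ depend only on the table of ancestors, for which there are at most $n^{nJ}=2^{O(\log^2n)\cdot n}$ choices. Run one Perceptron for each table and apply Facts~\ref{fct:perceptron} and~\ref{fct:wm}. The bounds on $v_G$ and $\ell_G$ follow from Lemmas~\ref{lem:vc-age} and~\ref{lem:ld-age}.
\end{proof}

For each integer $d\ge2$, these bounds are attained by the disconnected union of all finite graphs with no $K_{d,d!+1}$ subgraph. Its neighborhoods have $O(m^d)$ traces, since any $d$ vertices have at most $d!$ common neighbors. Its age shatters the edge set of each such finite graph, and some of these have $n$ vertices and $\Omega(n^{2-1/d})$ edges \cite{KRS}.

\section{A characterization of the learning rates}\label{sec:realize}
We now show that Section~\ref{sec:upper} has found all the constraints, for rates that do not oscillate.

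\begin{dfn}\label{def:regular}
A function $f\colon[1,\infty)\to[1,\infty)$ is \emph{regular} if $f(x)/x$ is nondecreasing, $f(x)/x^2$ is nonincreasing, and $f(x)/(x\log^jx)$ is eventually monotone for each $j\in\N$.
\end{dfn}

For example, $x^\alpha(1+\ln x)^\beta$ is regular when $\alpha\ge1$, $\beta\ge0$ and $\alpha+\beta\le2$. The first condition implies that $f(x)\ge x$ and that $f$ is superadditive: $f(a)+f(b)\le f(a+b)$. Until Theorem~\ref{thm:main}, we fix regular $f$ and $g$ satisfying \eqref{eq:main} with $0<\varepsilon<1$.

\subsection{Frames}
The paths of a binary tree are the standard example of a class with small VC dimension and large Littlestone dimension. We attach several such trees to each vertex, and let all the trees share one supply of nodes. Below, $\preceq$ is the prefix order on binary strings.

\begin{dfn}
A \emph{frame} with parameters $(n,t,h)$ consists of $n$ \emph{rows}, at most $n$ \emph{columns}, and, for each row $u$, an injection $\pi_u$ from $X=[t]\times\{0,1\}^{<h}$ to the columns. A \emph{key} $w$ assigns a string $w_{u,i}\in\{0,1\}^h$ to each row $u$ and each $i\in[t]$. The bipartite graph $F_w$ has the rows and columns as vertices, and its edges are the pairs
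\[
\{u,\pi_u(i,\sigma)\}\quad\text{with}\quad\sigma1\preceq w_{u,i}.
\]
\end{dfn}

Both of our constructions follow one scheme. For every large $n$ we fix a \emph{deep} frame with $nth\asymp g(n)$, and a \emph{flat} frame with $h=1$ and $nt\asymp f(n)$. In each frame we declare more than half of the keys \emph{admissible}. We let $G$ be the disconnected union of the graphs $F_w$, over all these frames and all admissible keys. A finite set of vertices of $G$ splits into \emph{pieces}, one for each summand $F_w$ that it meets.

\begin{lem}\label{lem:scheme}
Let $G$ be built by this scheme. Suppose that every piece with $a$ vertices spans $O(g(a))$ edges, and that $v_G^*\lesssim f$. Then $G$ is weakly online learnable, $v_G\asymp f$ and $\ell_G\asymp g$.
\end{lem}
\begin{proof}
Consider a frame and put $m=nth$. The Opponent can uncover a key bit by bit: when the prefix $\sigma$ of $w_{u,i}$ is known, the label of $\{u,\pi_u(i,\sigma)\}$ is the next bit. Against a fixed Learner, the map sending a key to the set of rounds with a mistake is a bijection onto the subsets of $[m]$. At most half of these subsets have size less than $m/2$, so some admissible key forces at least $m/2$ mistakes. The deep frames thus give $\ell_G^*(2n)\gtrsim g(n)$.

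In a flat frame the $m$ queried pairs do not depend on the key, and they carry more than $2^{m-1}$ traces. The Sauer--Shelah lemma gives $v_G^*(2n)\ge m/2\gtrsim f(n)$. By Lemma~\ref{lem:basic}, $v_G^*\gtrsim f$ and $\ell_G^*\gtrsim g$. In particular, $G$ is nontrivial.

By superadditivity, any $k$ vertices of $G$ span $O(g(k))$ edges. Predicting a non-edge on each new pair shows that $\ell_G^*\lesssim g$. Since $g(k)=o(k^2)$, the graph $G$ has no $K_{s,s}$ subgraph for some $s$. This gives $\Ld{\Nb(G)}\le2s$: predict $0$ on new points until $s$ neighbors have been found, after which fewer than $s$ candidates remain. So $G$ is weakly online learnable, and Theorem~\ref{thm:age} applies.
\end{proof}

\subsection{PAC rates above $k\log k$}
In this range we choose the frames at random.

\begin{lem}\label{lem:random}
Let $n\ge5$, $t2^h\le n$ and $p:=th/n\le n^{-\varepsilon/2}$. There is a frame with parameters $(n,t,h)$ such that, for more than half of the keys $w$, any $a$ vertices of $F_w$ span at most $(8/\varepsilon)(pa^2+a\log a)$ edges, for every $a\ge1$.
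\end{lem}
\begin{proof}
Take $n$ columns, choose the injections $\pi_u$ uniformly and independently, and fix a key $w$. The neighborhoods of the rows are independent uniformly random sets of prescribed sizes, all at most $th$. Hence any $j$ given pairs are all edges with probability at most $p^j$.

Let $a\ge2$ and $j=\lceil(8/\varepsilon)(pa^2+a\log a)\rceil$. A given set of $a$ vertices spans at least $j$ edges with probability at most
\[
\binom{a^2}{j}p^j\le\Big(\frac{\mathrm epa^2}{j}\Big)^j\le\min\{pa,1/2\}^j\le n^{-2a}.
\]
For the last step, if $a\le n^{\varepsilon/4}$ use $pa\le n^{-\varepsilon/4}$ and $j\ge8a/\varepsilon$; otherwise use $j\ge2a\log n$. So $w$ fails with probability at most $\sum_{a\ge2}(2n)^an^{-2a}<1/2$. Averaging over $w$ gives the frame.
\end{proof}

\begin{prop}\label{prop:above}
If $f(k)\gtrsim k\log k$, then some graph has $v_G\asymp f$ and $\ell_G\asymp g$.
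\end{prop}
\begin{proof}
For the deep frame take $h=\lfloor(\varepsilon/4)\log n\rfloor$ and $t=\lceil g(n)/(nh)\rceil$. Since $g(n)\gtrsim n\log n$, we have $nth\asymp g(n)$. For the flat frame take $t=\lceil f(n)/n\rceil$. By \eqref{eq:main}, Lemma~\ref{lem:random} applies to both for large $n$. We use the frames and keys that it provides.

Consider a piece with $a\le2n$ vertices. In a deep frame, $pa^2=O(a^2g(n)/n^2)=O(g(a))$ by regularity, so the piece spans $O(g(a))$ edges. In a flat frame it likewise spans $O(f(a))$ edges. By Lemma~\ref{lem:scheme}, it remains to prove $v_G^*\lesssim f$.

Put $n_0=n/\log n$. For a deep frame, \eqref{eq:main} yields
\begin{equation}\label{eq:balance}
p=O\big(f(n_0)/n_0^2\big)\qquad\text{and}\qquad t=O\big(f(n_0)/n_0\big).
\end{equation}
Call a piece \emph{large} if its frame is deep and $a>n_0$, and \emph{small} otherwise. Since $f(x)/x^2$ is nonincreasing, the first estimate in \eqref{eq:balance} shows that every small piece spans $O(f(a))$ edges. Since $f(x)/x$ is nondecreasing, the second shows that every large piece has $at=O(f(a))$.

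Let $\Age{k}{G}$ shatter a set $S$ of $m$ pairs. Given $H\in\Age{k}{G}$, fix an embedding of $H$ in $G$, and encode the trace of $H$ on $S$ in two parts.

First, record the partition of $[k]$ into pieces and which pieces are large. For each large piece, record $n$ and the row or column that each vertex occupies, but not the key. A large piece has $n\le a^2$, so all this takes $O(k\log k)$ bits.

Second, record a set $S_0\subseteq S\cap E(H)$. It contains all pairs of $S\cap E(H)$ inside small pieces. For each row $u$ of a large piece and each $i\in[t]$, it also contains the pair $\{u,\pi_u(i,\sigma)\}\in S\cap E(H)$ with the longest $\sigma$, if there is one. By superadditivity, $|S_0|=O(f(k))$.

These data determine the trace. Pairs across pieces are non-edges, and the edges inside small pieces are listed. Inside a large piece, only pairs of the form $\{u,\pi_u(i,\tau)\}$ can be edges. Such a pair of $S$ is an edge exactly when $S_0$ contains a pair $\{u,\pi_u(i,\sigma)\}$ with $\tau1\preceq\sigma1$. By \eqref{eq:binom}, we get $m\le O(k\log k)+O(f(k))+m/8$, so $m=O(f(k))$.
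\end{proof}

\begin{rem}\label{rem:counting}
Theorem~\ref{thm:upper} does not follow from a better count of $\Age{k}{G}$. Let $1<\alpha<2$, $\varepsilon=2-\alpha$ and $t=\lceil n^{\alpha-1}\rceil$. The proof of Lemma~\ref{lem:random}, with $h=1$ and the key consisting of ones, shows that more than half of the $\binom nt^n$ bipartite graphs with all row degrees $t$ satisfy its edge bound. The disconnected union $G$ of these graphs, over large $n$, has $v_G^*(k)\lesssim k^\alpha$ and $\log|\Age{k}{G}|\gtrsim k^\alpha\log k$.
\end{rem}

\subsection{PAC rates below $k\log k$}
Here we cannot afford to record the positions of the vertices. We use frames defined by polynomials, and bound the VC dimension by counting sign patterns, following Goldberg and Jerrum.

\begin{fct}[\cite{War,GJ}]\label{fct:warren}
If $r\ge K$, then $r$ real polynomials of degree at most $d$ in $K$ variables take at most $(8\mathrm edr/K)^K$ sign patterns in $\{-,0,+\}^r$.
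\end{fct}

Let $n$ be large, $t2^h\le n^{0.01}$ and $q=\lfloor n^{0.9}\rfloor$. Write $\bar\sigma$ for the integer with binary expansion $1\sigma$. A \emph{quadratic frame} has column set $X\times[3q4^h]$, which has size at most $n$, and injections
\[
\pi_u(i,\sigma)=\big(i,\sigma,Q_{u,i}(\bar\sigma)\big),
\]
where the $Q_{u,i}$ are quadratic polynomials with coefficients in $[q]$.

\begin{lem}\label{lem:quadratic}
For large $n$ and $t2^h\le n^{0.01}$, there is a quadratic frame such that, for every key $w$, any $a\le n^{0.1}$ vertices of $F_w$ span at most $2a$ edges.
\end{lem}
\begin{proof}
Choose all coefficients uniformly and independently. Let $B$ be the graph of all pairs $\{u,\pi_u(\xi)\}$ with $\xi\in X$. It contains every $F_w$. It suffices to show that, with positive probability, $B$ has no subgraph of minimum degree at least $3$ on at most $n^{0.1}$ vertices.

Suppose that such a subgraph has $b$ rows. Select three of its edges at each row, and order these rows at random. Call a selected edge $\{u,y\}$ \emph{late} if an earlier row is adjacent to $y$. This has probability at least $2/3$, so some order has at least $2b$ late edges. We obtain a sequence of $b$ distinct rows and $2b$ equations $\pi_u(\xi)=\pi_{u'}(\xi)$ with $u'$ earlier than $u$. Each $u$ is the later row in at most three of them, with distinct $\xi$.

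There are at most $n^b(b^2|X|)^{2b}\le n^{1.42b}$ such systems. Fix one, and reveal the coefficients row by row. Given the earlier rows, the $j\le3$ equations of $u$ are affine conditions on its coefficients with linearly independent linear parts, by Vandermonde's determinant. They hold with probability at most $q^{-j}$. So the subgraph exists with probability at most $\sum_{b\ge1}(n^{1.42}/q^2)^b<1$.
\end{proof}

\begin{prop}\label{prop:below}
If $f(k)\lesssim k\log k$, then some graph has $v_G\asymp f$ and $\ell_G\asymp g$.
\end{prop}
\begin{proof}
Put $\varphi(x)=f(x)/x$ and $\psi(x)=g(x)/x$. By \eqref{eq:main} and monotonicity,
\[
\varphi(n)\lesssim\psi(n)\lesssim\varphi(n)\log n\lesssim\log^2n.
\]
By regularity, $\varphi(x)/\log^3x$ and $\psi(x)/\log^3x$ are then eventually nonincreasing. Hence $\varphi(a^{10})=O(\varphi(a))$ and $\psi(a^{10})=O(\psi(a))$.

Take $t=\lceil\varphi(n)\rceil$ for both frames. For the deep frame take $h=\lceil\eta\,\psi(n)/\varphi(n)\rceil$, with $\eta>0$ so small that $t2^h\le n^{0.01}$ for large $n$. Use the frames of Lemma~\ref{lem:quadratic}, and declare all keys admissible. This time, call a piece with $a$ vertices \emph{large} if $a>n^{0.1}$, and \emph{small} otherwise. A small piece spans at most $2a$ edges. A large one spans at most $ath=O(a\psi(a^{10}))=O(g(a))$ edges. Again it remains to prove $v_G^*\lesssim f$.

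Let $\Age{k}{G}$ shatter a set $S$ of $m$ pairs, and let $H\in\Age{k}{G}$ be embedded in $G$. Its small pieces contribute at most $2k$ edges. Its large pieces have $t\le T:=\lceil\varphi(k^{10})\rceil=O(\varphi(k))$. Give each vertex $z\in[k]$ the following $5T+5$ real parameters, which are $0$ unless specified:
\begin{itemize}
\item the number $c_z$ of its piece;
\item if $z$ is a row of a large piece, the coefficients of $Q_{z,i}$ and the binary fractions $\omega_{z,i}=0.w_{z,i}$, for $i\in[t]$;
\item if $z$ is a column $(i,\sigma,y)$ of a large piece, the $i$th unit vector $b_z\in\mathbb R^T$, the numbers $x_z=\bar\sigma$ and $y_z=y$, and the endpoints $l_z=0.\sigma1$ and $r_z=l_z+2^{-|\sigma|-1}$.
\end{itemize}
Then $u$ is a row adjacent to the column $z$ in a large piece if and only if
\[
c_u=c_z,\qquad\sum_{i\in[T]}b_{z,i}Q_{u,i}(x_z)=y_z,\qquad l_z\le\sum_{i\in[T]}b_{z,i}\omega_{u,i}<r_z.
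\]
(The last condition fails unless $u$ is a row and $z$ a column of large pieces.) So the pairs of $S$ that are edges of large pieces are determined by the signs of $8m$ fixed polynomials, of degree at most $4$, in $K=(5T+5)k$ variables. Either $8m<K$, or Fact~\ref{fct:warren} and \eqref{eq:binom} give
\[
2^m\le\binom m{\le2k}\Big(\frac{256\,\mathrm em}{K}\Big)^K\le2^{8k+m/8}\Big(\frac{256\,\mathrm em}{K}\Big)^K.
\]
In both cases $m=O(K)=O(f(k))$.
\end{proof}

\subsection{The classification}
We can now combine the two constructions with the upper bounds.

\begin{thm}\label{thm:main}
Let $f$ and $g$ be regular. There is a weakly online learnable graph $G$ with $v_G\asymp f$ and $\ell_G\asymp g$ if and only if, for some $\varepsilon>0$,
\[
f(k)\ \lesssim\ g(k)\ \lesssim\ \min\big\{(\log k)^2f(k/\log k),\ k^{2-\varepsilon}\big\}.
\]
\end{thm}
\begin{proof}
Let $G$ be such a graph. It is nontrivial because $f$ is unbounded, and $f\lesssim g$ because $v_G\le\ell_G$. Theorem~\ref{thm:upper} gives the first upper bound on $g$, since $f(\lceil x\rceil)\le4f(x)$. Proposition~\ref{prop:kst} gives the second, since it applies with $d=\max\{2,\VC{\Nb(G)}\}$.

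Conversely, assume the inequalities, with $\varepsilon<1$ without loss of generality. As $f(x)/(x\log x)$ is eventually monotone, Proposition~\ref{prop:above} or Proposition~\ref{prop:below} applies.
\end{proof}

\begin{cor}\label{cor:triangle}
Let $\alpha,\beta\in\mathbb R$. There is a nontrivial graph with $v_G(k)\asymp k^\alpha$ and $\ell_G(k)\asymp k^\alpha\log^\beta k$ if and only if $1\le\alpha<2$ and $0\le\beta\le2-\alpha$.
\end{cor}
\begin{proof}
Lemma~\ref{lem:basic} gives $\alpha\ge1$, and Proposition~\ref{prop:kst} gives $\alpha<2$. The inequality $v_G\le\ell_G$ gives $\beta\ge0$, and Theorem~\ref{thm:upper} gives $\beta\le2-\alpha$. For the converse, apply Theorem~\ref{thm:main} to $f(x)=x^\alpha$ and $g(x)=x^\alpha(1+\ln x)^\beta$.
\end{proof}

\section{Conclusions and future work}
The graphs that are weakly online learnable but not online learnable form one of the four classes of \cite{CDSS}. The learning rates divide it into continuum many parts. The two rates of a graph always have the same polynomial order, and Theorem~\ref{thm:main} says exactly how they can differ when they are regular.

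Three questions remain. First, Theorem~\ref{thm:upper} needs no regularity, but our constructions do, and we have not classified oscillating rates. Second, our examples are built from finite graphs chosen separately at each scale. It would be interesting to know whether the ratio $\ell_G/v_G$ can be unbounded for a weakly online learnable graph that is $\omega$-categorical. Third, the averaging in Lemma~\ref{lem:cover} makes sense for $r$-uniform hypergraphs, where it suggests that the largest price for a PAC rate $k^\alpha$ is $(\log k)^{\min\{1,\,r-\alpha\}}$. A proof would require analogues of Sections~\ref{sec:age} and~\ref{sec:realize}.

\begin{thebibliography}{99}
\small
\bibitem{ABBM} N. Alon, J. Balogh, B. Bollob\'as, and R. Morris. The structure of almost all graphs in a hereditary property. \emph{J. Combin. Theory Ser. B}, 101, 2011.
\bibitem{BDSZZ} \'E. Bonnet, J. Duron, J. Sylvester, V. Zamaraev, and M. Zhukovskii. Tight bounds on adjacency labels for monotone graph classes. In \emph{ICALP}, 2024.
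\bibitem{CDSS} V. Cipriani, V. Delle Rose, L. San Mauro, and G. Sold\`a. On statistical learning of graphs. arXiv:2507.13054, 2025.
\bibitem{CM} L. N. Coregliano and M. Malliaris. Sample completion, structured correlation, and Netflix problems. arXiv:2509.20404, 2025.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
\bibitem{GRS} S. A. Goldman, R. L. Rivest, and R. E. Schapire. Learning binary relations and total orders. \emph{SIAM J. Comput.}, 22, 1993.
\bibitem{HS} S. Hanneke and A. Shaeiri. Shattering, stars, and thresholds. arXiv:2612.37345, 2026.
\bibitem{HH} H. Hatami and P. Hatami. The implicit graph conjecture is false. In \emph{FOCS}, 2022.
\bibitem{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 1995.
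\bibitem{HLW} D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.}, 115, 1994.
\bibitem{HKS} E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In \emph{COLT}, 2012.
\bibitem{KRS} J. Koll\'ar, L. R\'onyai, and T. Szab\'o. Norm-graphs and bipartite Tur\'an numbers. \emph{Combinatorica}, 16, 1996.
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem{LW} N. Littlestone and M. K. Warmuth. The weighted majority algorithm. \emph{Inform. and Comput.}, 108, 1994.
\bibitem{LMHT} Y. Liu, K. Moridomi, K. Hatano, and E. Takimoto. A generalised log-determinant regularizer for online semi-definite programming and its applications. arXiv:2012.05632, 2020.
\bibitem{Mat} J. Matou\v sek. \emph{Geometric Discrepancy}. Springer, 1999.
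\bibitem{MN} S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. In \emph{STOC}, 2012.
\bibitem{SSBD} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{War} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\end{thebibliography}

\end{document}
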